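# Query Complexity of Sampling Smooth Gibbs Distributions from Exact and Noisy Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many evaluations of a function $f$ on $[0,1]^d$ are needed to draw one sample from the density proportional to $e^f$. The function has $m$ derivatives bounded by $B$ and need not be concave.

(i) For exact evaluations and a fixed budget, we prove a lower bound for all randomized samplers at every temperature. It determines the query complexity up to constants depending only on $m$ and $d$, and it settles for sampling a question left open by Holzmüller and Bach. For fixed $B$, the optimal total variation error after $n$ queries is $n^{-(m/d+o(1))n}$.

(ii) Under Gaussian noise of variance $\sigma^2$, the optimal expected number of queries for error $\varepsilon$ is of order
$$\Big(\frac{B}{\log B}\Big)^{d/m}\Big(1+\sigma^2\,\frac{\min\{\log(1/\varepsilon),\log B\}}{\log^2B}\Big).$$
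This includes $\varepsilon=0$: we construct an optimal sampler whose output has exactly the target law, although it never sees an exact value of $f$.

## 1 Introduction

Gibbs distributions $P_f\propto e^f$ appear in machine learning as Bayesian posteriors, energy-based models and softmax policies. Often $f$ is a black box, and its values are expensive or noisy. A basic problem is then to find the number of evaluations needed for one sample, as a function of (i) the accuracy, (ii) the size $B$ of $f$, which acts as an inverse temperature, and (iii) the noise level.

Holzmüller & Bach (2025) formulated this problem for $m$-smooth functions on the cube with exact evaluations. With $n$ deterministic query points, they showed that the optimal total variation error is of order $\min\{1,\Delta\}$, where $\Delta=Bn^{-m/d}$. With random query points, rejection sampling does much better and reaches about $(C\Delta)^{n/2}$ for small $\Delta$. Their lower bound for random points applies only in the *optimization regime*, where $\Delta$ is at least logarithmically large. They leave lower bounds outside this regime open.

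The usual argument hides one bump that carries most of the mass. Outside the optimization regime, no bump at the scale of the queries is that heavy. Showing that a sampler often misses lighter bumps is not enough either. Only the law of its output is judged, so it can compensate on the runs where it finds them.

Noise raises a second difficulty. Estimating $f$ uniformly and exponentiating the estimate costs a polynomial in $1/\varepsilon$ (Stone, 1982). Rejection sampling needs an upper envelope of $f$, and a useful envelope built from Gaussian observations is wrong with positive probability.

In this paper, we address both difficulties. Our main contributions are:

- **A lower bound at every temperature.** Every sampler with $n$ exact queries has error at least $c(1-e^{-c\Delta})^{n+1}$ (Theorem 6). This gives the query complexity up to constants and the sharp exponent of the superexponential rate (Corollary 7).
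- **An exact sampler from noisy evaluations.** We sample from a randomly perturbed Gibbs distribution and remove the bias with one further acceptance step (Theorem 10).
- **The optimal expected cost under noise.** We prove matching bounds for all $B\ge2$, $\sigma\ge0$ and $0\le\varepsilon\le1/8$, including the logarithmic factors (Theorem 13). Once $\varepsilon\le1/B$, further accuracy costs only a constant factor.

Our results count queries. We do not bound running time or track the dependence on $m$ and $d$.

## 2 Related Studies

The closest work is Holzmüller & Bach (2025), which builds on information-based complexity (Novak, 1988). We use their function class, and the upper bound in Theorem 6 comes from their rejection sampler. Marteau-Ferey et al. (2022) sample from a fitted surrogate. Achddou et al. (2019) prove minimax bounds on the rejection rate within the class of adaptive rejection samplers. Query complexity has also been studied under log-concavity or isoperimetry (Chewi et al., 2022; Zhou & Suzuki, 2026) and for non-log-concave targets in high dimension (He & Zhang, 2025).

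For noisy queries, Chatterji et al. (2022) give lower bounds with stochastic gradients. Chen et al. (2026) obtain polylogarithmic dependence on $1/\varepsilon$ for log-concave targets under light-tailed noise. Cai & Scarlett (2024) study normalizing constants of smooth functions. The penalty method (Ceperley & Dewing, 1999) and pseudo-marginal methods (Andrieu & Roberts, 2009) give Markov chains with the correct stationary law despite noise. The Gaussian shift behind Proposition 9 also underlies the penalty method. Correcting a sampler by a ratio of random normalizing constants appears in ensemble rejection sampling (Deligiannidis et al., 2020), which assumes bounded weights.

Our proofs use several established tools. Bernoulli factories are due to Keane & O'Brien (1994), and Nacu & Peres (2005) related their speed to analyticity. Dughmi et al. (2017) used races of coins for exact softmax sampling on finite sets with bounded observations. Our lower bounds combine the polynomial representation of decision trees (Nisan & Szegedy, 1994) with extrapolation outside the parameter range, in the spirit of Nacu & Peres (2005) and Polyanskiy et al. (2017). Section 5.2 combines the Gumbel reduction of sampling to maximization (Maddison et al., 2014; Chen & Ghahramani, 2016) with median elimination (Even-Dar et al., 2006).

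## 3 Preliminaries

***Gibbs Distribution.*** Fix integers $m,d\ge1$ and let $\mathcal X=[0,1]^d$. Positive constants such as $c,C,B_0,\varepsilon_0$, and those hidden in $\asymp$, depend only on $m$ and $d$. The values of $c$ and $C$ may change from line to line.

For bounded measurable $F$, put $Z_F(Q)=\int_Qe^F$, $Z_F=Z_F(\mathcal X)$ and $P_F(Q)=Z_F(Q)/Z_F$. Write $\psi(t)=1-e^{-t}$. If $|F-G|\le\delta$ on a set $Q$ of positive volume, then
$$e^{-2\delta}\le\frac{dP_F(\cdot\mid Q)}{dP_G(\cdot\mid Q)}\le e^{2\delta},\qquad \mathrm{TV}\big(P_F(\cdot\mid Q),P_G(\cdot\mid Q)\big)\le\psi(2\delta).\tag{1}$$

**Assumption 1.** The function $f$ belongs to $\mathcal F_B=\{f\in C^m(\mathcal X):\max_{|\alpha|\le m}\|\partial^\alpha f\|_\infty\le B\}$, and $B$ is known.

***Query Model.*** A sampler chooses query points adaptively, using internal randomness. It stops almost surely and outputs $\hat X\in\mathcal X$. Its *error* is $\sup_{f\in\mathcal F_B}\mathrm{TV}(\mathrm{Law}_f(\hat X),P_f)$, where the law averages over all randomness, including the noise.

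**Assumption 2.** A query at $x$ returns $f(x)+\sigma\zeta$, where $\zeta$ is a fresh standard normal variable and $\sigma\ge0$ is known.

**Definition 3** (Minimax error and query complexity).

- $e_n(B,\sigma)$ is the infimum of the error over samplers that never make more than $n$ queries.
- $N(B,\sigma,\varepsilon)$ is the least $n\ge1$ for which such a sampler has error at most $\varepsilon$.
- $\bar N(B,\sigma,\varepsilon)$ is the infimum of the worst-case *expected* number of queries over samplers with error at most $\varepsilon$.

Clearly $\bar N\le N$. We write $\ell=\log(1/\varepsilon)$, with $\ell=\infty$ when $\varepsilon=0$.

***Cells, Interpolants and Bumps.*** For $K=k^d$, partition $\mathcal X$ into $K$ cubes of side $1/k$, called cells. Each cell carries a rescaled copy of a fixed tensor grid of $J=m^d$ interior nodes. Let $\varphi_z$ be the Lagrange polynomial of node $z$, extended by zero outside its cell, and let $If=\sum_zf(z)\varphi_z$.

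Fix a smooth function $b:\mathcal X\to[0,1]$ that vanishes near the boundary and equals one on $[1/4,3/4]^d$. Let $b_Q$ be its rescaled copy on the cell $Q$.

**Lemma 4.** There are constants $A\ge1$ and $a>0$ such that:

1. $\sum_z|\varphi_z(x)|\le A$ for all $x$, and $\|f-If\|_\infty\le ABK^{-m/d}$ for all $f\in\mathcal F_B$.
2. If $0<h\le aBK^{-m/d}$, then $f_S=h\sum_{Q\in S}b_Q\in\mathcal F_B$ for every set $S$ of cells. Each bump adds the mass
$$w:=\int(e^{hb_Q}-1)\ \ge\ 2^{-d}(e^h-1)/K.$$

## 4 Sampling from Exact Evaluations

In this section $\sigma=0$. We first reduce sampling to a problem about decision trees and then derive the minimax rate.

### 4.1 Reduction to Decision Trees

Let $k$ be even, and place bumps only in the $M=K/2$ cells of the half-cube $\{x_1\le1/2\}$. The function $u(x)=(2x_1-1)_+$ takes values in $[0,1]$ and vanishes on these cells, so
$$\mathbb E_{P_{f_S}}u=\frac1{4(1+w|S|)}.\tag{2}$$
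A query reveals at most one bit $\mathbf 1\{Q\in S\}$. A sampler therefore gives a bounded, nearly unbiased estimator of (2) that reads at most $n$ bits. The next result bounds its bias from below.

**Proposition 5.** Suppose $M\ge16n$ and $0<h\le aBK^{-m/d}$. The error $\varepsilon$ of any sampler with at most $n$ exact queries satisfies
$$\varepsilon\ge\frac14\Big(\frac{\psi((n+1)w)}{2e}\Big)^{n+1}.\tag{3}$$
If moreover $Mw\ge48$, then
$$\varepsilon\ge\exp\big(-24(1+1/w)\big).\tag{4}$$

Inequality (3) uses only that the estimator has degree at most $n$ in the bits. Inequality (4) also uses its boundedness. To prove it, we average over a signed prior that includes each bump with a negative weight $-s$. The average of the estimator grows at most like $(1+2s)^n$, while the average of (2) grows exponentially in $sM$.

### 4.2 Minimax Convergence Rate

**Theorem 6.** For all $B>0$ and $n\ge1$,
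$$c\,\psi\big(cBn^{-m/d}\big)^{n+1}\ \le\ e_n(B,0)\ \le\ \min_{1\le j\le n}\psi\big(CBj^{-m/d}\big)^{n-j+1}.$$

Since $u$ is 2-Lipschitz, the same proof gives the lower bound in the 1-Wasserstein distance. Inverting the two bounds gives the query complexity.

**Corollary 7.** Let $B\ge1$, $0<\varepsilon\le\varepsilon_0$ and $n_B=B^{d/m}$. Then $N(B,0,\varepsilon)$ has the order shown in Table 1. Moreover, for every fixed $B>0$,
$$\lim_{n\to\infty}\frac{\log(1/e_n(B,0))}{n\log n}=\frac md.$$

*Table 1: Fixed-budget query complexity with exact evaluations.*

| Accuracy | Order of $N(B,0,\varepsilon)$ |
|---|---|
| $\ell\le n_B$ | $n_B\big/\log^{d/m}(e\,n_B/\ell)$ |
| $\ell\ge n_B$ | $\ell\big/\log(e\,\ell/n_B)$ |

The first row describes an abrupt transition at low temperature. A small constant error already requires order $(B/\log B)^{d/m}$ queries. A constant factor more suffices for error $\exp(-n_B^{0.99})$.

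## 5 Sampling from Noisy Evaluations

We give one sampler for $\varepsilon=0$ and a cheaper one for moderate $\varepsilon$, and then show that both are optimal.

Let $B\ge B_0$, and let $K=k^d$ be smallest such that $ABK^{-m/d}\le(\log K)/100$. Put $L=\log K$ and $\delta=L/100$. Then
$$K\asymp(B/\log B)^{d/m},\qquad L\asymp\log B,\qquad \|r\|_\infty\le\delta\quad\text{for } r:=f-If.\tag{5}$$

To *measure a cell at variance $v$*, we average $\max\{1,\lceil\sigma^2/v\rceil\}$ fresh queries at each of its nodes. We add independent Gaussian noise to make the variance exactly $v$, and interpolate. This uses at most $J(1+\sigma^2/v)$ queries. On that cell it returns $If+\xi$, where $\xi=\sum_z\xi_z\varphi_z$ and the $\xi_z\sim\mathcal N(0,v)$ are independent. By a union bound over the nodes,
$$v\le v(y,\beta):=\frac{y^2}{2A^2\log(2J/\beta)}\quad\Longrightarrow\quad\mathbb P\Big(\sup_Q|\xi|>y\Big)\le\beta.\tag{6}$$

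### 5.1 An Exact Sampler

The difference between $f$ and a measured interpolant has two parts. The residual $r$ is bounded, and the noise $\xi$ is unbounded but has a known law. We correct them separately, starting with $r$. A *$p$-coin* is a Bernoulli variable with mean $p$.

**Lemma 8.** Let $G_1,G_2$ be known bounded functions and let $F_i=G_i+r$. Each of the following can be done exactly, with at most $Ce^{2\delta}(1+\sigma^2)$ fresh queries in expectation:

1. draw a sample from $P_{F_1}$;
2. draw a $Z_{F_1}/(4Z_{F_2})$-coin, provided that $Z_{F_1}\le2Z_{F_2}$.

Now measure all cells, at variances that may differ between cells, and let $v_z$ be the variance at node $z$. The covariance of $\xi$ is the known function $\kappa_x(y)=\sum_zv_z\varphi_z(x)\varphi_z(y)$. Define
$$G(x)=If(x)+\xi(x)-\tfrac12\kappa_x(x),\qquad F=G+r.\tag{7}$$
The function $G$ is observed, and $\mathbb Ee^{F(x)}=e^{f(x)}$. Lemma 8 samples from $P_F$, but this sample is biased because the normalizer $Z_F$ is random. The following identity removes the bias.

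**Proposition 9.** For every nonnegative measurable functional $H$ and every $x\in\mathcal X$,
$$\mathbb E\big[e^{F(x)}H(F-\kappa_x)\big]=e^{f(x)}\,\mathbb E[H(F)].$$

Accepting $X\sim P_F$ with probability $Z_FH(F-\kappa_X)$ thus produces the law $P_f$, for any $H$ that makes this a probability and is not almost surely zero. Algorithm 1 chooses $H$ so that acceptance also has constant probability.

> **Algorithm 1: Exact sampling from noisy evaluations**
>
> Set $v_1=v(\delta,1/(4K))$ and $v_0=\min\{v_1,1/(2A^2)\}$. Repeat the following round independently until a point is accepted.
>
> 1. Measure all cells at variance $v_1$, obtaining $g_0$. Call a cell $Q$ *heavy* if $P_{g_0}(Q)\ge K^{-1/2}$, and *light* otherwise. Call a function $g$ *spread* if $P_g(Q)\le K^{-2/5}$ for every light cell $Q$.
> 2. Measure the heavy cells at variance $v_0$ and the light cells at variance $v_1$. Form $G$ as in (7).
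> 3. Draw $X\sim P_F$ by Lemma 8.
> 4. If $G-\kappa_X$ is spread, use Lemma 8 to accept $X$ with probability $Z_F/(4Z_{F-\kappa_X})$. Otherwise reject.

**Theorem 10.** Under Assumptions 1 and 2, the output of Algorithm 1 has law exactly $P_f$. Its expected number of queries is at most $CK(1+\sigma^2/L)$.

Exactness does not rely on the measurements being accurate. Their accuracy affects only the acceptance probability.

### 5.2 Sampling by Elimination

For moderate $\varepsilon$, we do not need all $K$ cells to be measured accurately at once. Draw independent standard exponential variables $E_Q$, and define the score
$$s_g(Q)=\log Z_g(Q)-\log E_Q.$$
Let $Q^*$ be the cell that maximizes $s_f$.

**Lemma 11.** We have $\mathbb P(Q^*=Q)=P_f(Q)$. For every $y\ge0$,
$$\mathbb E\,\#\{Q\ne Q^*:s_f(Q)\ge s_f(Q^*)-y\}\le e^y-1.$$

Whatever $f$ is, almost all cells therefore trail $Q^*$ by order $\log K$, and crude measurements suffice to discard them.

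> **Algorithm 2: Sampling by elimination**
>
> 1. Draw the variables $E_Q$, and let $S_1$ contain all cells.
> 2. For $i=1,2,\dots$, while $|S_i|>K^{1/2}$: measure each cell of $S_i$ at variance $v(\delta,\beta_i)$, where $\beta_i=2^{-i}\varepsilon/20$, obtaining $g_i$. Let $S_{i+1}$ contain the $\lceil|S_i|/2\rceil$ cells with the largest scores $s_{g_i}$.
> 3. Set $\eta=\varepsilon/32$ and $q=\lceil(\delta/\eta)^{1/m}\rceil$. Split each surviving cell into $q^d$ equal cubes. Measure each cube at variance $v(\eta,\varepsilon/(8Kq^d))$, obtaining $g$.
> 4. Let $\hat Q$ be the survivor with the largest score $s_g$. Output a draw from $P_g(\cdot\mid\hat Q)$.

**Theorem 12.** Let $\gamma=1/(10(1+d/m))$ and $K^{-\gamma}\le\varepsilon\le1/8$. Algorithm 2 has error at most $\varepsilon$ and never makes more than $CK(1+\sigma^2\ell/L^2)$ queries. The same holds for any noise that is conditionally centered and $\sigma$-sub-Gaussian.

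### 5.3 Optimal Query Complexity

**Theorem 13.** Under Assumptions 1 and 2, for all $B\ge2$, $\sigma\ge0$ and $0\le\varepsilon\le1/8$,
$$\bar N(B,\sigma,\varepsilon)\asymp\Big(\frac{B}{\log B}\Big)^{d/m}\Big(1+\sigma^2\,\frac{\min\{\ell,\log B\}}{\log^2B}\Big).\tag{8}$$
If $B\ge B_0$ and $\varepsilon\ge B^{-c}$, then $N(B,\sigma,\varepsilon)$ has the same order.

Noise thus leaves the order of the cost unchanged up to $\sigma\asymp\log B$ at constant accuracy, and up to $\sigma\asymp\sqrt{\log B}$ for exact sampling. Under a fixed budget, however, any positive noise level rules out the superexponential rate of Corollary 7.

**Proposition 14.** For $B\ge1$ there are $c_B,C_B>0$ such that, for all $\sigma>0$ and $n\ge1$,
$$c\,e^{-Cn/\sigma^2}\le e_n(B,\sigma)\le C_B\,e^{-c_Bn/(1+\sigma^2)}.$$

## 6 Conclusions

We determined, up to constants, the fixed-budget complexity of sampling a smooth Gibbs distribution from exact evaluations, and the expected complexity under Gaussian noise of any variance. Two cases are not covered. Our exact sampler requires Gaussian noise of known variance. For a fixed budget with noise and $\varepsilon<B^{-c}$, Proposition 14 gives the dependence on $\varepsilon$, but we have not determined the joint dependence on $\varepsilon$ and $B$.

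## Appendix

### A Proof of Lemma 4

The function $\sum_z|\varphi_z|$ is invariant under rescaling of the cell, so it is bounded by a constant. On each cell, the Taylor polynomial of degree $m-1$ at the center is within $CBk^{-m}$ of $f$. The operator $I$ reproduces this polynomial, which gives part 1.

The derivatives of $b_Q$ of order at most $m$ are bounded by $Ck^m$, and different bumps have disjoint supports. Also $b_Q\ge0$, and $b_Q=1$ on a set of volume $2^{-d}/K$. This gives part 2. ∎

### B Proof of Proposition 5

Let $\alpha(S)=\mathbb E_{f_S}u(\hat X)$. By (2),
$$\Big|\alpha(S)-\frac1{4(1+w|S|)}\Big|\le\varepsilon\quad\text{for every }S.\tag{9}$$
Fix the internal randomness of the sampler. Each answer is determined by at most one bit $\mathbf 1\{Q\in S\}$, so $u(\hat X)$ is computed by a decision tree with leaf labels in $[0,1]$. By padding, we may assume that every path reads exactly $n$ distinct bits. The function $\alpha$ is an average of such trees.

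**Proof of (3).** Fix a set $S_0$ of $n+1$ of the $M$ cells. The indicator of each leaf ignores at least one bit of $S_0$, so $\sum_{S\subseteq S_0}(-1)^{|S|}\alpha(S)=0$. On the other hand, the identity $(1+wj)^{-1}=\int_0^\infty e^{-y}e^{-wjy}\,dy$ gives
$$\sum_{S\subseteq S_0}\frac{(-1)^{|S|}}{4(1+w|S|)}=\frac14\int_0^\infty e^{-y}\psi(wy)^{n+1}dy\ge\frac14e^{-(n+1)}\psi((n+1)w)^{n+1},$$
where we kept only $y\ge n+1$. By (9), the left side is at most $2^{n+1}\varepsilon$.

**Proof of (4).** For $0<s\le1$, define the signed product measure
$$\nu(S)=(-s)^{|S|}(1+s)^{M-|S|}.$$
Each coordinate has total mass one, and $\sum_S|\nu(S)|=(1+2s)^M$. A leaf whose path reads $j$ ones has $\nu$-mass $(-s)^j(1+s)^{n-j}$, and each tree has $\binom nj$ such leaves. Hence
$$\Big|\sum_S\nu(S)\alpha(S)\Big|\le(1+2s)^n\le e^{sM/8}.\tag{10}$$
For the target, the same integral identity gives
$$\sum_S\frac{\nu(S)}{4(1+w|S|)}=\frac14\int_0^\infty e^{-y}\big(1+s\psi(wy)\big)^Mdy\ge\frac14\,2^{-1/w}e^{sM/3}.\tag{11}$$
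Here we kept only $y\ge(\log2)/w$ and used $\log(1+s/2)\ge s/3$.

Put $\lambda=1+1/w$ and $s=12\lambda/M$. Since $M\ge16$ and $Mw\ge48$, we have $s\le1$. The right side of (10) is $e^{1.5\lambda}$, and that of (11) is at least $e^{2.6\lambda}$. Combining these bounds with (9),
$$1\le e^{2.6\lambda}-e^{1.5\lambda}\le\varepsilon(1+2s)^M\le\varepsilon e^{24\lambda}.\qquad∎$$

### C Proof of Theorem 6

**Lower bound.** Let $\Delta=Bn^{-m/d}$, and let $k$ be the smallest even integer with $K=k^d\ge32n$. Then $K\le Cn$ and $M\ge16n$. Take $h=aBK^{-m/d}\ge c\Delta$. By Lemma 4, there is a constant $\Delta_0$ such that $\Delta\ge\Delta_0$ implies both $Mw\ge48$ and $24/w\le ne^{-h/2}$.

*Case I: $\Delta\ge\Delta_0$.* By (4) and $e^{-t}\ge1-t$,
$$e_n(B,0)\ge e^{-24}\exp(-ne^{-h/2})\ge e^{-24}\psi(h/2)^{n+1}.$$

*Case II: $\Delta<\Delta_0$.* Lemma 4 gives $(n+1)w\ge c\Delta$. By concavity of $\psi$, on this range $\psi(c\Delta)/(2e)\ge c'\Delta\ge\psi(c'\Delta)$ for a constant $c'>0$. Now apply (3).

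**Upper bound.** We follow Holzmüller & Bach (2025). With at most $j$ queries, we obtain $g$ such that $\|f-g\|_\infty\le\delta_j:=CBj^{-m/d}$. For $j\ge J$, take $g=If$ with $k=\lfloor(j/J)^{1/d}\rfloor$. For $j<J$, take $g=0$.

Run up to $n-j$ trials. Each proposes $X\sim P_g$ and accepts with probability $e^{f(X)-g(X)-\delta_j}\ge e^{-2\delta_j}$. An accepted point has law $P_f$. If all trials fail, output a fresh draw from $P_g$. By (1), the error is at most $\psi(2\delta_j)^{n-j}\psi(2\delta_j)$. ∎

### D Proof of Corollary 7

Let $\chi=-\log\psi$ and $\Gamma(x)=x\,\chi((n_B/x)^{m/d})$. The ratio $\Gamma(x)/x$ increases continuously from $0$ to $\infty$. Theorem 6 with $j=\lceil n/2\rceil$ gives constants such that
$$\Gamma(c_1n)\le\log(1/e_n(B,0))\le\Gamma(C_1n)+C_2,$$
and the sampler of Appendix C achieves the left inequality.

Let $x_*$ solve $\Gamma(x_*)=\ell$. Then $N\le\lceil x_*/c_1\rceil$. Choose $\varepsilon_0$ so that $\ell\ge\max\{1,2C_2\}$. Then $\Gamma(2C_1N)\ge2\Gamma(C_1N)\ge\ell$, so $N\ge x_*/(2C_1)$.

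Write $x_*=n_B/\rho$, so that $\chi(\rho^{m/d})/\rho=\ell/n_B$. We have $\chi(t)\sim e^{-t}$ as $t\to\infty$ and $\chi(t)\sim\log(1/t)$ as $t\to0$. Therefore
$$\rho\sim\log^{d/m}(n_B/\ell)\quad\text{as }\ell/n_B\to0,\qquad\frac1\rho\sim\frac dm\,\frac{\ell/n_B}{\log(\ell/n_B)}\quad\text{as }\ell/n_B\to\infty.$$
When $\ell/n_B$ stays in a compact subset of $(0,\infty)$, we have $\rho\asymp1$. So $x_*$ has the order in Table 1. Both entries are bounded below by a constant when $B,\ell\ge1$, so rounding does not change the order.

For the limit, apply Theorem 6 with $j=\lceil n/\log n\rceil$. The negative logarithms of both bounds are $(m/d+o(1))\,n\log n$. ∎

### E Proof of Lemma 8

We use the following case of a published result.

**Lemma 15** (Nacu & Peres, 2005, Theorem 1). There is a procedure that, given independent $p$-coins with unknown $p\in[0,1/3]$, outputs a $2p$-coin. The number $T$ of input coins satisfies $\mathbb P(T>t)\le Ce^{-ct}$, with constants that do not depend on $p$.

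**Step 1: from a probability to its odds.** Let $p\le1/3$. Draw $D\ge1$ with $\mathbb P(D=i)=2^{-i}$, and output the product of $D$ independent $2p$-coins. Its mean is $\sum_{i\ge1}p^i=p/(1-p)$. The expected number of $p$-coins used is bounded by a constant.

**Step 2: a coin for the residual.** Fix $x$. The value $r(x)=f(x)-\sum_zf(z)\varphi_z(x)$ is a known linear combination of $J+1$ values of $f$, with squared coefficients summing to at most $1+A^2$. By averaging $C(1+\sigma^2)$ queries and adding Gaussian noise, we obtain an observation with law exactly $\mathcal N(\mu,1)$, where
$$\mu=r(x)-\delta-\log2\le-\log2.$$

Use independent observations as increments over unit time intervals, and join them by independent Brownian bridges. The bridges do not depend on $\mu$, and the result is a Brownian motion $W$ with drift $\mu$. Run it until it leaves $(-1/2,1/2)$. By the classical gambler's ruin calculation with the martingale $e^{-2\mu W_t}$, it exits at the top with probability $p=e^\mu/(1+e^\mu)\le1/3$.

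An increment of absolute value at least one forces an exit, and this has probability at least $0.3$ for every $\mu$. So the number of observations has a geometric tail. Step 1 now gives a coin with mean
$$e^\mu=\tfrac12e^{r(x)-\delta}\ge\tfrac12e^{-2\delta},\tag{12}$$
using $C(1+\sigma^2)$ queries in expectation. Here and below, expected costs multiply by Wald's identity, since the decision to start another call depends only on the past.

**Step 3: rejection.** For part 1, propose $X\sim P_{G_1}$ and accept it with the coin (12), repeating until acceptance. The accepted density is proportional to $e^{G_1+r}$. The expected number of proposals is at most $2e^{2\delta}$.

For part 2, run the same procedure on $\{1,2\}\times\mathcal X$. The proposal density is proportional to $e^{G_1}/4$ on the first copy and to $e^{G_2}$ on the second. The accepted index equals $1$ with a probability $p$ that satisfies
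$$\frac p{1-p}=\frac{Z_{F_1}}{4Z_{F_2}}\le\frac12.$$
Thus $p\le1/3$, and Step 1 gives the required coin. ∎

### F Proof of Proposition 9

We have
$$e^{F(x)-f(x)}=\prod_z\exp\big(\xi_z\varphi_z(x)-\tfrac12v_z\varphi_z(x)^2\big).$$
This is the likelihood ratio for shifting the mean of each $\xi_z$ from $0$ to $v_z\varphi_z(x)$. The shift adds $\kappa_x$ to the function $F$. Under the shifted law, $F-\kappa_x$ therefore has the original law of $F$. ∎

### G Proof of Theorem 10

**Step 4 of the algorithm is well defined.** Suppose $G-\kappa_x$ is spread, and let $Q$ be the cell containing $x$. The function $\kappa_x$ vanishes outside $Q$. With $F'=F-\kappa_x$,
$$Z_F/Z_{F'}=\mathbb E_{P_{F'}}e^{\kappa_x}.$$
If $Q$ is heavy, then $|\kappa_x|\le A^2v_0\le1/2$, so this ratio is at most $2$. If $Q$ is light, then $|\kappa_x|\le A^2v_1\le\delta^2/(2L)\le\delta$. Since $F'-(G-\kappa_x)=r$, inequality (1) gives
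$$Z_F/Z_{F'}\le1+e^\delta P_{F'}(Q)\le1+e^{3\delta}K^{-2/5}\le2.$$
The condition of Lemma 8 thus holds for every realization of the noise.

**Exactness.** Condition on Step 1, which fixes the light cells and $\kappa$. Let
$$H(\Phi)=\frac{\mathbf 1\{\Phi-r\text{ is spread}\}}{4Z_\Phi}.$$
By Proposition 9, the sub-probability density of the accepted point is
$$\mathbb E\Big[\frac{e^{F(x)}}{Z_F}\,Z_FH(F-\kappa_x)\Big]=e^{f(x)}\,\mathbb E[H(F)].$$
It remains proportional to $e^{f(x)}$ after averaging over Step 1. The rounds are independent and identically distributed, so the first accepted point has law $P_f$.

**Acceptance probability.** By (6) and a union bound, with probability at least $1/2$ the noise functions in Steps 1 and 2 are both bounded by $\delta$ on all cells. On this event, $\|g_0-f\|_\infty\le2\delta$ and $\|G-f\|_\infty\le3\delta$. By (1), every light cell then satisfies
$$P_G(Q)\le e^{10\delta}K^{-1/2}=K^{-2/5},$$
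so $G$ is spread. Since $\mathbb EZ_F=Z_f$, the Cauchy–Schwarz inequality shows that a round accepts with probability
$$\frac14\,\mathbb E\Big[\mathbf 1\{G\text{ is spread}\}\frac{Z_f}{Z_F}\Big]\ge\frac{\mathbb P(G\text{ is spread})^2}{4\,\mathbb E[Z_F/Z_f]}\ge\frac1{16}.$$

**Cost.** We have $1/v_1\le C/L$ and $1/v_0\le C$, and at most $K^{1/2}$ cells are heavy. The expected cost of a round is at most
$$CK(1+\sigma^2/L)+C\big(K^{1/2}+K^{1/50}\big)(1+\sigma^2)\le CK(1+\sigma^2/L).$$
The expected number of rounds is at most $16$, and Wald's identity completes the proof. ∎

### H Proof of Lemma 11

The variables $\tau_Q=E_Q/Z_f(Q)=e^{-s_f(Q)}$ are independent exponentials with rates $Z_f(Q)$. Their minimum $\tau$ is attained at $Q$ with probability $P_f(Q)$, and $\mathbb E\tau=1/Z_f$.

Given $Q^*$ and $\tau$, each other difference $\tau_Q-\tau$ is exponential with rate $Z_f(Q)$. Hence, for $Q\ne Q^*$,
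$$\mathbb P(\tau_Q\le e^y\tau\mid Q^*,\tau)\le Z_f(Q)(e^y-1)\tau.$$
Sum over $Q$ and take expectations. ∎

### I Proof of Theorem 12

The proof uses the noise only through (6), which also holds for sub-Gaussian noise.

**Survival of $Q^*$.** Let $R=\{Q\ne Q^*:s_f(Q)\ge s_f(Q^*)-4\delta\}$. By Lemma 11 and Markov's inequality,
$$\mathbb P(|R|>K^{1/2}/4)\le4K^{-0.46}\le\varepsilon/4,$$
because $\varepsilon\ge K^{-0.1}$ and $B\ge B_0$.

Condition on values of $(E_Q)$ for which $|R|\le K^{1/2}/4$. Call a cell *bad* in round $i$ if its noise function exceeds $\delta$ in absolute value somewhere. Given the past, this has probability at most $\beta_i$. Every cell of $S_i$ that is not bad satisfies $|s_{g_i}-s_f|\le2\delta$.

Suppose that $Q^*$ is eliminated in round $i$ and is not bad. Then each retained cell is bad or belongs to $R$, so at least $|S_i|/4$ cells are bad. By Markov's inequality, this has probability at most $4\beta_i$. The probability that $Q^*$ is ever eliminated is therefore at most $\sum_i5\beta_i\le\varepsilon/4$.

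**The last two steps.** The interpolation error on the smaller cubes is at most $\delta q^{-m}\le\eta$. By (6), with probability at least $1-\varepsilon/8$ we have $|g-f|\le2\eta$ on all survivors. By Lemma 11, the probability that another cell has a true score within $4\eta$ of $s_f(Q^*)$ is at most $e^{4\eta}-1\le\varepsilon/4$.

Outside events of total probability at most $7\varepsilon/8$, we thus have $\hat Q=Q^*$, and by (1),
$$\mathrm{TV}\big(P_g(\cdot\mid\hat Q),P_f(\cdot\mid Q^*)\big)\le4\eta=\varepsilon/8.$$
By Lemma 11, the average of $P_f(\cdot\mid Q^*)$ is $P_f$. Convexity of total variation bounds the error by $\varepsilon$.

**Cost.** In every executed round, $|S_i|\le2^{2-i}K$ and $1/v(\delta,\beta_i)\le C(\ell+i)/L^2$. So Step 2 uses at most $CK(1+\sigma^2\ell/L^2)$ queries. Since $\varepsilon^{-(2+d/m)}\le K^{1/5}$, Step 3 uses at most
$$CK^{1/2}(L/\varepsilon)^{d/m}\big(1+\sigma^2L/\varepsilon^2\big)\le CK^{0.7}L^{1+d/m}(1+\sigma^2)\le CK(1+\sigma^2)/L^2.\qquad∎$$

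### J Proof of Theorem 13

**Upper bound.** Let $B\ge B_0$. If $\varepsilon\ge K^{-\gamma}$, then $\min\{\ell,\log B\}\asymp\ell$, and Theorem 12 applies. Otherwise $\min\{\ell,\log B\}\asymp L$, and Theorem 10 applies. In both cases (5) gives the upper bound in (8).

Theorem 12 uses a fixed budget, and $K^{-\gamma}\le B^{-c}$, so it also gives the stated bound on $N$. For $2\le B<B_0$, the right side of (8) is of order $1+\sigma^2$, and we run Algorithm 1 with $B_0$ in place of $B$.

**Lower bound for $B\ge B_0$.** In this part, let $K=k^d$ be largest such that $h:=3\log K\le aBK^{-m/d}$. Again $K\asymp(B/\log B)^{d/m}$ and $\log K\asymp\log B$, and we may assume $K\ge\max\{16,2^d\}$. For $f_Q=hb_Q\in\mathcal F_B$, we have $Z_{f_Q}\ge2^{-d}K^2\ge K$. Hence $P_{f_Q}(\mathcal X\setminus Q)\le1/K$.

Take a sampler with error at most $\varepsilon$ and worst-case expected cost $n<\infty$. Write $\mathbb P_0$ and $\mathbb P_Q$ for the laws of its run under $f=0$ and $f=f_Q$. Let $T_Q$ count its queries in $Q$. By averaging over the cells, some $Q$ satisfies both $\mathbb E_0T_Q\le4n/K$ and $\mathbb P_0(\hat X\in Q)\le4/K$. For this cell,
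$$\mathbb P_0(\hat X\notin Q)\ge3/4,\qquad\mathbb P_Q(\hat X\notin Q)\le\varepsilon+1/K\le3/16.\tag{13}$$
The two runs can be coupled to agree until the first query in $Q$. Hence $\mathbb P_0(T_Q\ge1)\ge1/2$, and so $n\ge K/8$.

For $\sigma>0$, we use the change-of-measure argument familiar from bandits (Kaufmann et al., 2016). A query in $Q$ contributes at most $h^2/(2\sigma^2)$ to the relative entropy, and other queries contribute nothing. The chain rule, data processing and (13) give
$$\frac{2nh^2}{K\sigma^2}\ge\mathrm{KL}(\mathbb P_0\|\mathbb P_Q)\ge\frac34\log\frac1{\varepsilon+1/K}-\log2\ge\frac14\log\frac1{\varepsilon+1/K}\ge\frac16\min\{\ell,\log K\}.$$
Together with $n\ge K/8$, this proves the lower bound in (8).

**Lower bound for $2\le B<B_0$.** The functions $\pm2x_1$ belong to $\mathcal F_B$. They give the set $\{x_1\ge1/2\}$ the probabilities $1/(1+e^{\mp1})$, which differ by more than $0.46$. The two output laws are therefore at total variation distance at least $0.2$. So the sampler makes a query with probability at least $0.2$, and Pinsker's inequality gives $8n/\sigma^2\ge0.08$ when $\sigma>0$. Thus $n\ge c(1+\sigma^2)$. ∎

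### K Proof of Proposition 14

**Lower bound.** For $\theta\in[-1,1]$, the function $f_\theta(x)=\theta x_1$ belongs to $\mathcal F_B$, and $P_{f_\theta}(x_1\ge1/2)=1/(1+e^{-\theta/2})$. Consider a sampler with error $\varepsilon$, padded to make exactly $n$ queries $x^{(i)}$ with answers $Y_i$. Put
$$U=\sigma^{-2}\sum_ix^{(i)}_1Y_i,\qquad V=\sigma^{-2}\sum_i\big(x_1^{(i)}\big)^2\le n/\sigma^2.$$
Under $f_\theta$, the probability that $\hat X_1\ge1/2$ is
$$\alpha(\theta)=\mathbb E_0\big[\mathbf 1\{\hat X_1\ge1/2\}\,e^{\theta U-\theta^2V/2}\big].$$
The likelihood ratio has mean one for every real $\theta$, and $V$ is bounded. So $\alpha$ extends to an entire function with $|\alpha(\theta)|\le\exp\big(n(\operatorname{Im}\theta)^2/(2\sigma^2)\big)$.

Let $\Psi(\theta)=(1+e^{-\theta/2})\alpha(\theta)-1$. Then $|\Psi|\le3\varepsilon$ on $[-1,1]$, while $\Psi(2\pi i)=-1$. Choose $\rho>1$ with $(\rho-1/\rho)/2=2\pi$. Apply Hadamard's three-circles theorem to $z\mapsto\Psi((z+1/z)/2)$ on the radii $1$, $\rho$ and $\rho^2$. Evaluating at $z=i\rho$ gives $1\le3\varepsilon\cdot Ce^{Cn/\sigma^2}$.

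**Upper bound.** Repeat Step 2 of Appendix E with $f$ in place of $r$ and $B$ in place of $\delta$. This gives an $e^{f(x)-B}/2$-coin, and each Gaussian observation costs at most $1+\sigma^2$ queries. Rejection sampling from the uniform distribution with this coin is exact. Each proposal is accepted with probability at least $e^{-2B}/2$.

The total number of observations is a nested random sum of fixed depth. Every count in it has an exponential tail, conditionally on the past and uniformly in $f$. Such a sum also has an exponential tail. Indeed, at each level, with count $T$ and summands $D_i$,
$$\mathbb P\Big(\sum_{i\le T}D_i>\lambda t\Big)\le\mathbb P(T>t)+\mathbb P\Big(\sum_{i\le t}D_i>\lambda t\Big),$$
and Chernoff's bound controls the last term when $\lambda$ is a large constant. Stop the sampler after $n$ queries, and output an arbitrary point if it has not finished. This changes its law by at most $C_Be^{-c_Bn/(1+\sigma^2)}$. ∎
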